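# Deciding Local Definability of Progressing, Connected and Established Predicates in Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive predicate of Separation Logic describes a data structure by unfolding it from an entry point. A local invariant describes it by a condition that each cell checks in its own neighbourhood, using ghost labels. We determine when the first description can be replaced by the second, for progressing, connected and established predicates over garbage-free heaps. No bound on in-degrees is assumed. Such a predicate has a local invariant with finitely many labels if and only if it is definable in existential monadic second-order logic, and this property is decidable. When it fails, every existential monadic consequence of the predicate has garbage-free models of unbounded tree width, and the optimal local invariant uses $\Theta(\log N)$ ghost bits per cell on heaps with at most $N$ cells.

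## 1 Introduction

Separation Logic (SL) [21] specifies linked data structures by inductive definitions. Entailment between such definitions is undecidable in general. It becomes decidable when the rules are *progressing*, *connected* and *established* (PCE) [15], and is then 2EXPTIME-complete [8, 18]. The PCE class includes nested lists, skip lists of fixed height and trees with linked leaves.

An inductive definition fixes an order of traversal, which is not a property of the heap. Iosif, Rogalewicz and Vojnar [16] call the resulting difficulty the polymorphic representation problem. They address it for heaps whose pointers all join neighbours in a spanning tree, such as doubly-linked lists. Such a heap is a tree of matching tiles, and a change of entry point merely rotates the tree. Another line of work drops recursion and specifies a structure by conditions that each cell checks around itself, with the help of ghost fields [17, 19, 20].

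Both approaches raise the same question: *which inductive predicates are just finite sets of matching tiles?* The spanning tree condition of [16] is not necessary. For example, a list of cyclic lists becomes locally definable if every inner cell points to the head of its own list, although these pointers span arbitrarily long tree paths. It does not become locally definable if every cell points to the root instead, although the heap then has diameter two.

We answer the question for all PCE predicates. Definability is always relative to garbage-free heaps, since otherwise finitely many labels cannot even separate a list from a list with a detached cycle.

1. A PCE predicate has a finite local invariant iff it is definable in existential monadic second-order logic (EMSO, or monadic NP), iff it meets a combinatorial condition called *tightness*. If it is not tight, then no EMSO over-approximation of it has bounded tree width (Theorem 1).
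2. Tightness is decidable, and a finite invariant can be computed whenever one exists (Theorem 3). Without connectivity, the existence of a finite invariant is undecidable (Theorem 2).
3. A PCE predicate needs either $O(1)$ or $\Theta(\log N)$ ghost bits per cell (Theorem 4).

When unnamed cells have bounded in-degree, tightness is the condition of [16], up to a bounded tree distance and boundedly many exceptional targets (Corollary 2). Trees with linked leaves, the main non-local example of [16], are not tight.

The proof looks at the pointers that cross an edge of a spanning tree. If their targets can be found from that edge along short access paths, then the cells can verify a run of a tree automaton. Otherwise there are many places where only part of the crossing pointers is visible. We cut the visible parts and reconnect them in a different order. Local tests do not notice this, and the new heap contains a large clique minor.

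*Related work.* Tiling systems on graphs and their relation to EMSO are due to Thomas [23]. Lower bounds obtained by switching edges go back to Fagin; see [10], and [13] for a quantitative form. The intrinsic definitions of [20] allow unbounded numbers and arbitrary pointers as ghost fields, whereas we ask when finite information suffices. Benedikt and Segoufin [2] decide first-order definability of regular tree languages. The EMSO question is trivial among trees, and we know of no earlier decision procedure for it on inductively defined heaps.

In distributed certification, MSO properties need $O(1)$ bits on trees [4] and $O(\log N)$ bits on graphs of bounded tree width [7]. Our logarithmic upper bound uses the standard numbering technique of that area. Gap theorems are known, in a different model, when the network is promised to be a path, a cycle or a tree [5]. Our access paths resemble the guidance systems of [3, 12]. Finding scattered sets through weak reachability and sunflowers is a standard method for sparse graphs.

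## 2 Definitions

### 2.1 States

Fix selectors $1,\dots,d$ and variables $\alpha_0=\mathbf{nil},\alpha_1,\dots,\alpha_n$. A *state* $G$ has a finite set of locations, and the allocated ones are called *cells*. Each cell $v$ has a *pointer* to a location $v.f$ for every selector $f$. Each variable has a location as its value, and such a location is *named*. The location $\mathbf{nil}$ is not allocated. Every location is a cell, is named, or is the target of a pointer.

A state is *garbage-free* if every cell is reachable along pointers from a named location. It is *closed* if every unallocated location is named.

Let $G^\circ$ be the undirected graph on the cells whose edges are the pointers between cells. The tree width of $G$ is that of $G^\circ$. For a set $S$ of cells, $\mathrm{dist}_S$ denotes distance in $G^\circ-S$.

In logic, selectors are binary relations and variables are unary ones. An EMSO sentence has the form $\exists X_1\dots\exists X_\ell\,.\,\varphi$, where the $X_i$ range over sets of locations and $\varphi$ is first-order.

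### 2.2 Backbones

A *backbone* of $G$ is a spanning tree $T$ of the cells, rooted at $\alpha_1$, whose edges are pointers from parent to child. Let $U_x$ be the set of descendants of $x$, including $x$.

A pointer between cells *crosses* $x$ if exactly one of its ends is in $U_x$. Equivalently, the tree path between its ends uses the tree edge into $x$. The *interface* $I(x)$ is the set of targets of the pointers that cross $x$. It contains $x$, unless $x$ is the root, whose interface is empty. The *width* of $T$ is $\max_x|I(x)|$.

Let $\mathrm{bag}(x)$ be the union of $\{x\}$, $I(x)$ and the interfaces of the children of $x$. The tree edges whose interface contains $p$ form the union of the tree paths from $p$ to the cells that point to $p$. This gives:

- **(B1)** Every cell to which $x$ points lies in $\mathrm{bag}(x)$.
- **(B2)** The cells whose bag contains $p$ form a subtree containing $p$, and $p$ lies in the interface of every edge of this subtree.

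Hence a backbone of width $k$ bounds the tree width by $(d+1)k$.

### 2.3 Inductive Definitions

We use the strict semantics of SL, as in [15, 16]. A *progressing* rule has the form
$$P(x_1,\dots,x_a)\Leftarrow\exists\mathbf z\,.\;x_1\mapsto(y_1,\dots,y_d)*P_1(\mathbf u_1)*\dots*P_m(\mathbf u_m)\wedge\Pi,$$
where $\Pi$ is a conjunction of equalities and disequalities. It is *connected* if the first entry of each $\mathbf u_j$ is among $y_1,\dots,y_d$. A system is *established* if, in every complete unfolding of every rule, a chain of equalities links each existential variable to an allocated variable. A *PCE predicate* is an atom $P(\alpha_1,\dots,\alpha_n)$ over an established system of progressing, connected rules.

**Example 1.** Doubly-linked lists and trees with linked leaves are PCE [16]:
$$\begin{aligned}
\mathtt{DLL}(h,p,t,n)&\Leftarrow h\mapsto(n,p)\wedge h=t\;\mid\;\exists x.\,h\mapsto(x,p)*\mathtt{DLL}(x,h,t,n)\\
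\mathtt{TLL}(r,a,b)&\Leftarrow r\mapsto(\mathbf{nil},\mathbf{nil},b)\wedge r=a\\
&\quad\mid\;\exists x,y,z.\,r\mapsto(x,y,\mathbf{nil})*\mathtt{TLL}(x,a,z)*\mathtt{TLL}(y,z,b).
\end{aligned}$$

The next lemma, essentially from [15], is all that we use about PCE predicates.

**Lemma 1.** Let $P$ be a PCE predicate, and let $k$ be $n$ plus the largest arity in its system. Every model of $P$ is closed and has a backbone of width at most $k$. The set of models is effectively MSO-definable.

*Proof.* By progress and connectivity, an unfolding tree is a backbone. By establishment, the model is closed.

Let $p\in I(x)$ be unnamed. We show that $p$ is the value of an argument of the atom unfolded at $x$. Consider the variable that denotes the target of a pointer to $p$ crossing $x$. If the pointer leaves $U_x$, this variable is not quantified inside the unfolding of the atom, since establishment would put $p$ in $U_x$. So it is an argument. If the pointer enters $U_x$, the variable is existential and occurs outside that unfolding. A chain of equalities links it to the variable allocated at $p$, which occurs inside. The chain therefore contains an argument.

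The MSO sentence guesses the backbone and the rule used at each cell. Parameter passing and equalities generate an MSO-definable equivalence on pairs (cell, rule variable). By establishment, every class contains an allocated variable or some $\alpha_i$, which fixes its value. The sentence checks that these values are well defined, satisfy the disequalities and agree with the pointers. ∎

From now on, $P$ is a PCE predicate and $k$ is this bound.

### 2.4 Local Invariants

A *labelled state* has a natural number at each location. We extend $v.f$ to words of selectors, putting $v.f=\mathbf{nil}$ when $v$ is unallocated. The *$r$-view* of a location $v$ concerns the terms $v.w$ and $\alpha.w$, for all variables $\alpha$ and all words with $|w|\le r$. It records which of these terms are equal, which are allocated, and the label of each.

An *$r$-annotation* of $G$ is a labelled state obtained from $G$ by adding:

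- a label at every location;
- $r$ ghost variables, whose values are locations of $G$;
- $r$ selectors $b_1,\dots,b_r$, called *back pointers*, such that $v.b_j$ is either $\mathbf{nil}$ or a cell with an original pointer to $v$.

**Definition 1.** A *local invariant* $J$ consists of a number $r\ge2$ and a set of $r$-views over this extended signature. A state satisfies $J$ if it has a *valid* $r$-annotation, that is, one in which the view of every location belongs to the set.

The invariant *defines* $P$ if the garbage-free states that satisfy it are exactly the models of $P$. Its *cost* at $N$ is then the least $b$ such that every model with at most $N$ cells has a valid annotation with labels below $2^b$.

The invariant is *finite* if its set of views is finite. A predicate is *locally definable* if a finite invariant defines it.

### 2.5 Known Results

**Fact 1** [22]. MSO-definable sets of finite ranked trees are effectively recognized by finite tree automata.

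Given a linear order on the vertices of a graph, let $W_r(v)$ be the set of vertices $u$ such that some path of length at most $r$ from $v$ to $u$ has $u$ as its least vertex. The least vertex of any path of length at most $r$ from $v$ to $v'$ lies in $W_r(v)\cap W_r(v')$.

**Fact 2** [14]. For every $r$, a graph of tree width at most $t$ has an order with $|W_r(v)|\le\binom{r+t}{t}$ for all $v$.

**Fact 3** [9]. For fixed $w$, every indexed family of $m$ sets of size at most $w$ has $\Omega(m^{1/(w+1)})$ members whose pairwise intersections all coincide.

**Fact 4** [11]. Every first-order sentence is equivalent to a Boolean combination of *basic* sentences. A basic sentence says that there are $\ell$ elements at pairwise distance greater than $2s$ that satisfy $\psi(y)$, where the quantifiers of $\psi$ are restricted to the ball of radius $s$ around $y$.

**Fact 5** [6]. Let $\Phi(N)$ be an MSO sentence over finite ranked trees, extended with atoms $|X|\le N$ that occur only positively. It is decidable whether there is an $N$ such that all trees satisfy $\Phi(N)$.

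## 3 Tiles and Gaps

### 3.1 Tiles

We use a variant of the tiles of [16], in which ports hold interfaces. A *tile* has a set of *tree selectors* and the following *slots*:

- $\mathit{self}$, a slot $\mathit{ptr}_f$ for each selector, and a slot $\mathit{var}_i$ for each variable;
- an incoming port $\mathit{in}_1,\mathit{in}_2,\dots$ of length at most $k$;
- for each tree selector $f$, an outgoing port $\mathit{out}_{f,1},\mathit{out}_{f,2},\dots$ of length at most $k$.

The tile also declares which slots are equal and which variables are allocated.

In a *tiled tree* $t$, each node carries a tile and has one $f$-child for each tree selector $f$. The incoming port of this child has the same length as the outgoing port for $f$. We *link* the slots that a tile declares equal. We also link $\mathit{ptr}_f$, $\mathit{out}_{f,j}$ and $\mathit{var}_i$ of a node with $\mathit{self}$, $\mathit{in}_j$ and $\mathit{var}_i$ of its $f$-child, respectively. A *class* is a connected component of the links.

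The tree is *well formed* if:

- no class contains two $\mathit{self}$ slots, and the class of $\mathit{var}_0$ contains none;
- every class contains a $\mathit{self}$ slot or a $\mathit{var}$ slot;
- the root tile declares correctly which variables share a class, and which share a class with a $\mathit{self}$ slot.

A well-formed tree denotes a state $[t]$. Its locations are the classes, and its cells are the classes with a $\mathit{self}$ slot.

Let $\mathcal T(P)$ be the set of well-formed $t$ such that $[t]\models P$ and the tree of $t$ is a backbone of $[t]$ of width at most $k$. The classes are MSO-definable in $t$. By Lemma 1 and Fact 1, we can therefore compute a tree automaton $A_P$ for $\mathcal T(P)$.

**Lemma 2.**

(i) Every model of $P$ together with a backbone of width at most $k$ is denoted by some $t\in\mathcal T(P)$ whose ports list the interfaces.

(ii) Let $H$ be garbage-free and $t\in\mathcal T(P)$. Let $\nu$ map the slots of $t$ to locations of $H$. Suppose that linked slots have equal values, the $\mathit{self}$ slots have distinct cells as values, and $\nu(\mathit{ptr}_f)=\nu(\mathit{self}).f$ and $\nu(\mathit{var}_i)=\alpha_i$ at every node. Suppose also that the root tile declares correctly which variables are equal and which are allocated in $H$. Then $H\models P$.

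*Proof.* (i) Let each tile declare the equalities and allocations that hold in the model. Slots with the same named value are connected through the $\mathit{var}$ slots. An unnamed value is a cell $p$, and by (B1) and (B2) all slots with this value are connected to the $\mathit{self}$ slot of $p$. So classes correspond to locations.

(ii) The map $\nu$ is injective on classes. Indeed, classes with a $\mathit{self}$ slot go to distinct cells, and the others go to distinct unallocated named locations. The image contains the named locations and is closed under pointers. As $H$ is garbage-free, $\nu$ is an isomorphism from $[t]$ onto $H$. ∎

### 3.2 Gaps

**Definition 2.** Let $S$ be a set of cells. An *$r$-gap over $S$* is a pair $(x,p)$ of cells outside $S$ with $p\in I(x)$ and $\mathrm{dist}_S(x,p)>r$. Its *end* is $p$.

A backbone is *$r$-tight* if, for every $S$ with $|S|\le2k$, at most $r$ cells are ends of $r$-gaps over $S$. The predicate $P$ is *tight* if, for some $r$, all backbones of width at most $k$ of all its models are $r$-tight.

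If $P$ is not tight, then for every fixed $r$ the number of such ends is unbounded.

**Example 2** (cont. of Ex. 1). In a large perfect $\mathtt{TLL}$, let $x$ be a node of height $r+1$ that is not on the leftmost branch. The leftmost leaf $p$ of $U_x$ is the target of a pointer from the preceding leaf, so $p\in I(x)$. Height changes by at most one along an edge, so $(x,p)$ is an $r$-gap over $\emptyset$. Different choices of $x$ give different ends. Hence $\mathtt{TLL}$ is not tight.

The next lemma explains why sets of size $2k$ suffice.

**Lemma 3.** Consider a backbone of width at most $k$, a set $S$ of cells, and $m$ pairs $(x_i,p_i)$ with $p_i\in I(x_i)$ and the $p_i$ distinct. There are a set $S'$ of at most $2k$ cells and a set $R$ of cells disjoint from $S\cup S'$ such that:

- $\mathrm{dist}_{S'}\ge\mathrm{dist}_S$ on $R$;
- at least $m/c-c$ indices satisfy $x_i,p_i\in R$ and $I(x_i)\subseteq R\cup S'$.

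Here $c$ is computable from $d$, $k$ and $|S|$.

*Proof.* A cell occurs as $x_i$ at most $k$ times, so we keep $m/k$ pairs with distinct $x_i$. Let $Y$ be the closure of $S$ and the root under least common ancestors. Then $|Y|\le2|S|+2$, and $T-Y$ has at most $d|Y|$ components. Each has the form $U_a$ or $U_a\setminus U_b$, since two cells of $Y$ hanging below one component would have their least common ancestor in it.

Let $C$ be the component with the most $x_i$. Put $S'=I(a)\cup I(b)$, omitting $I(b)$ in the first case, and put $R=C\setminus S'$. A pointer between $C$ and another cell crosses $a$ or $b$, so its target is in $S'$. Hence a path of $G^\circ-S'$ that starts in $R$ stays in $R$ and avoids $S$.

Let $x_i\in C$ and $p\in I(x_i)\setminus C$. The tree path of some pointer to $p$ passes through $x_i$ and then leaves $C$. That pointer crosses $a$ or $b$, so $p\in S'$. It remains to discard the at most $4k$ indices with $x_i\in S'$ or $p_i\in S'$. ∎

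Consequently, in an $r$-tight backbone, the number of ends of $r$-gaps over an arbitrary set $S$ is bounded in terms of $d$, $k$, $r$ and $|S|$.

## 4 From Inductive Definitions to Local Invariants

We first show that tightness lets each cell find its interface. The difficulty is that a short path may run backwards through a cell of large in-degree, which can store only a few back pointers.

**Lemma 4.** From $d$, $k$ and $r$ one can compute $r'$ with the following property. Every state with an $r$-tight backbone of width at most $k$ has an $r'$-annotation in which, for every cell $x$, each $p\in I(x)$ is the value of a ghost variable or of a term $x.w$ with $|w|\le2r$.

*Proof.* In this proof, "bounded" means bounded by a computable function of $d$, $k$ and $r$. By Fact 2, order $G^\circ$ so that the sets $W_{2r}(v)\supseteq W_r(v)$ have bounded size. For $p\in I(x)$, put $Q=W_r(x)\cap W_r(p)$. Every path of length at most $r$ from $x$ to $p$ meets $Q$.

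If $Q$ is empty, then $(x,p)$ is an $r$-gap over $\emptyset$. There are at most $r$ such cells $p$, and we name them by ghost variables.

Otherwise, call $q=\max Q$ the *relay* of $(x,p)$. We claim that each cell $q$ is a relay for boundedly many $p$. The cases $p=q$ and $x=q$ contribute at most $k+1$ cells. In the remaining case neither $x$ nor $p$ is in $Q$, since either would be its maximum. So $(x,p)$ is an $r$-gap over $Q$. Moreover $Q\subseteq W_{2r}(q)$, because for $u\in Q$ we can walk from $q$ to $x$ and on to $u$ without going below $u$. Thus there are boundedly many choices of $Q$. By Lemma 3, each gives boundedly many ends $p$. This proves the claim.

For each $q$, fix a breadth-first tree rooted at $q$ in the subgraph induced by the cells $\ge q$. Route $(x,p)$ in the tree of its relay, first from $x$ to $q$ and then from $q$ to $p$. The route has length at most $2r$, and every cell $v$ on it has $q\in W_r(v)$.

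A given cell $v$ therefore meets boundedly many relays. For each of them, routes leave $v$ in one direction towards $q$, and in boundedly many directions away from $q$. Each step either follows a pointer of $v$ or reverses a pointer into $v$. We store the steps of the second kind as back pointers. ∎

**Lemma 5.** Suppose that every model of $P$ has an $r$-tight backbone of width at most $k$. Then a finite local invariant defining $P$ can be computed from $P$ and $r$.

*Proof.* The label of a cell consists of a tile, a state of $A_P$, a flag that is either $\mathit{root}$ or a selector, and one term from Lemma 4 for each slot of the incoming port. One extra back pointer $b$ leads to the parent.

These data give values to the slots at a cell $v$. The slots $\mathit{self}$, $\mathit{ptr}_f$ and $\mathit{var}_i$ have the values $v$, $v.f$ and $\alpha_i$. The value of $\mathit{in}_j$ is the stored term evaluated at $v$, and the value of $\mathit{out}_{f,j}$ is that of $\mathit{in}_j$ at $v.f$. The invariant requires the following.

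1. The location $\alpha_1$ is a cell, is flagged $\mathit{root}$ and has a final state. Its tile declares correctly which variables are equal and which are allocated.
2. For each tree selector $f$ of a cell $v$, the location $v.f$ is a cell flagged $f$, the port lengths agree, and $v.f.b=v$.
3. The tile and state of each cell, with the states of its children, form a transition of $A_P$.
4. Slots declared equal have equal values.

These conditions depend only on views of bounded radius, and there are finitely many labels. Every model of $P$ satisfies them, by Lemmas 2(i) and 4.

Conversely, take a valid annotation of a garbage-free state $H$. By conditions 1 and 2, following tree selectors from $\alpha_1$ never reaches a cell in two ways. Indeed, the flag and $b$ determine the last step, and no step leads to $\alpha_1$. The cells reached thus form a finite tiled tree, which $A_P$ accepts. Lemma 2(ii) gives $H\models P$. ∎

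## 5 Twists

This section turns a large number of gaps into a state that local tests cannot reject. In Lemmas 6–9, $G$ is an arbitrary closed labelled state with a backbone of width at most $k$. All constants may depend on $d$, $n$ and $k$.

### 5.1 Systems of Cuts

**Definition 3.** Let $\rho\ge1$. A *$\rho$-system* consists of a set $S$ of at most $2k$ cells and a family of triples $(x_i,K_i,p_i)$. Here $K_i$ is a tuple of distinct cells of $I(x_i)\setminus S$ that starts with $x_i$, and $p_i\in I(x_i)$. Let $B_i$ be the ball of radius $\rho$ around $K_i$ in $G^\circ-S$. We require:

- **(S1)** The $B_i$ are pairwise disjoint, and no edge joins two of them.
- **(S2)** $B_i\cap I(x_i)=K_i$.
- **(S3)** The $p_i$ are distinct and belong to no $K_j$.
- **(S4)** No $B_i$ can be reached along at most $\rho$ pointers from $S$ or from a named location.
- **(S5)** The $K_i$ have equal length, and whether the $t$-th entry $K_i(t)$ lies in $U_{x_i}$ does not depend on $i$.

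The *size* of the system is the number of indices. Every subfamily is again a $\rho$-system.

**Lemma 6.** For every $\rho$ there are $r$ and $\varepsilon>0$ such that the following holds for all large $m$. If $m$ cells are ends of $r$-gaps over a set $S_0$ with $|S_0|\le2k$, then $G$ has a $\rho$-system of size at least $m^\varepsilon$.

*Proof.* Put $r=(k+2)\rho+1$ and take $m$ gaps $(x_i,p_i)$ with distinct ends. In the order from Fact 2, the sets $\bigcup_{z\in I(x_i)}W_r(z)$ have bounded size. By Fact 3, keep $m^{\Omega(1)}$ indices for which all pairwise intersections of these sets equal one set $C$. For $i\ne j$, every path of length at most $r$ from $I(x_i)$ to $I(x_j)$ then meets $C$.

Apply Lemma 3 to $S_0\cup C$ and call the new set $S$. For the indices that remain, $\mathrm{dist}_S(x_i,p_i)>r$, and the sets $I(x_i)\setminus S$ are at pairwise distance greater than $r$ in $G^\circ-S$.

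Join two cells of $I(x_i)\setminus S$ if their distance in $G^\circ-S$ is at most $\rho$, and let $K_i$ be the component of $x_i$. This gives (S2). Condition (S1) follows from $r\ge2\rho+1$. The cells of $K_i$ are within distance $k\rho$ of $x_i$, so $p_i\notin K_i$, and (S3) follows.

Only boundedly many locations are reachable as in (S4), and each lies in at most one $B_i$. Discard those indices. Finally, the pigeonhole principle gives (S5) for a constant fraction of the rest. ∎

Put $B_i^{in}=B_i\cap U_{x_i}$ and $B_i^{out}=B_i\setminus U_{x_i}$. The *$i$-th cut* is the set of pointers that cross $x_i$ and end in $K_i$. By (S4), their sources are outside $S$, and hence in $B_i$. By (S2), they are exactly the pointers between $B_i^{in}$ and $B_i^{out}$.

**Definition 4.** Let $\sigma$ be a permutation of the indices. The *twist* $G^\sigma$ is obtained by the following changes, for all $i$ and $t$.

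- Cut pointers from $B_i^{in}$ to $K_i(t)$ are redirected to $K_{\sigma(i)}(t)$.
- Cut pointers from $B_{\sigma(i)}^{out}$ to $K_{\sigma(i)}(t)$ are redirected to $K_i(t)$.

By (S5), the twist attaches $B_i^{in}$ to $B_{\sigma(i)}^{out}$. By (S3), it changes no pointer into any $p_i$.

### 5.2 Twists of Large Tree Width

**Lemma 7.** For every $h$ there is an $m_0$ such that every $\rho$-system of size at least $m_0$ has a twist with two properties: the tree pointers, after redirection, form a backbone, and $(G^\sigma)^\circ$ contains the complete graph on $h$ vertices as a minor.

*Proof.* Let $t_i$ be the tree pointer from the parent $a_i$ to $x_i$. It is the only tree pointer in the $i$-th cut. Choose a pointer $e_i$ to $p_i$ that crosses $x_i$, and let $\pi_i$ be the tree path between its ends. This path contains $t_i$.

*Selecting indices.* If $\pi_i$ uses the edge into $y$, then $p_i\in I(y)$. So every cell lies on at most $(d+1)k$ of the paths. Repeatedly select a path whose top cell is deepest, and discard the paths that meet it, all of which contain that cell. We obtain a constant fraction of the paths, pairwise disjoint. Among $m$ cells, at least $\sqrt m$ form a chain or an antichain in the ancestor order. We may thus assume that the $x_i$ do.

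*Splitting the tree.* A minimal subtree $U_y$ that contains at least $3h$ of the $x_i$ contains at most $3hd$ of them. Detach such a subtree $h-1$ times. For large $m_0$, this splits $T$ into connected pieces $Z_1,\dots,Z_h$, each containing at least $3h$ of the $x_i$. Each deleted edge breaks at most one path, so every piece contains at least $2h$ whole paths.

For each pair of pieces, select three unused indices, two whose paths lie in one piece and one whose path lies in the other. Let $\sigma$ permute each triple cyclically and fix all other indices.

*Keeping a backbone.* The twist makes $x_i$ a child of $a_{\sigma(i)}$. For an antichain, the result is always a spanning tree. For a chain, orient the cycles one triple at a time. If the next triple occurs on the current branch in the order $x_i,x_j,x_l$, use
$$a_i\to x_j,\qquad a_l\to x_i,\qquad a_j\to x_l.$$
This exchanges two consecutive segments of the branch. We again have a spanning tree with all selected cells on one branch.

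*The minor.* Every piece stays connected, because the ends of a removed edge $t_i$ are still joined by $e_i$ and the rest of $\pi_i$. Each triple creates an edge between its two pieces. Contracting the pieces gives the minor. ∎

### 5.3 Indistinguishability

**Lemma 8.** For every first-order sentence $\varphi$ over states with labels from a fixed finite set, there are $\rho$ and $c$ with the following property. Every $\rho$-system of size $m$ has a subsystem of size at least $m/c-c$, all of whose twists agree with $G$ on $\varphi$.

*Proof.* Delete $S$ and the unallocated locations, at most $2k+n+1$ elements in all. Record the pointers to and from each deleted element by unary predicates, and call the result $G'$. Define $H'$ in the same way from a twist $H$. Twists do not change the recorded pointers. So $\varphi$ translates into one sentence $\varphi'$ for both $G'$ and $H'$.

The translation depends only on the structure induced on the deleted elements, so finitely many $\varphi'$ arise. Apply Fact 4 to all of them. Let $s_0\ge1$ bound the radii, let $q$ bound the quantifier ranks of the formulae $\psi$, and put $\rho=4s_0$.

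*Choice of the subsystem.* For each basic sentence, choose a set $Y$ in $G'$. If the sentence is true, $Y$ is a set of $\ell$ witnesses. Otherwise, $Y$ is a maximal set of cells that satisfy $\psi$ and are at pairwise distance greater than $2s$, so that $|Y|<\ell$. Discard the boundedly many indices for which $B_i$ meets some $Y$.

Regard each half $B_i^{in}$ and $B_i^{out}$ as an induced substructure of $G'$, with additional unary predicates. For each $t$, they mark $K_i(t)$ if it lies in that half. Otherwise they mark, for each $f$, the cells whose $f$-pointer leads to $K_i(t)$. Keep a constant fraction of the indices for which the rank-$q$ types of both halves are independent of $i$.

*Local formulae are preserved.* Let $\delta(y)$ be the distance in $G'$ from $y$ to the union of the remaining $K_i$. Every removed or added edge joins a cell with $\delta\le1$ to a cell with $\delta=0$. So $\delta$ changes by at most one along the edges of $H'$ too. In particular, if $\delta(y)>j$, then the ball of radius $j$ around $y$ is the same in $G'$ and $H'$.

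Consider a formula $\psi$ of radius $s$. If $\delta(y)>s$, the truth of $\psi(y)$ is unchanged. Otherwise suppose that $y\in B_i^{in}$; the case of an outer half is symmetric. In both structures, the $s$-ball around $y$ consists of cells with $\delta\le2s$. By (S1) and (S2), it lies in $B_i$ in the case of $G'$, and in $B_i^{in}\cup B_{\sigma(i)}^{out}$ in the case of $H'$.

These two substructures arise from the disjoint unions of their halves by the same quantifier-free definition. Their inner halves, including $y$, are identical, and their outer halves have the same rank-$q$ type. Playing the Ehrenfeucht–Fraïssé game separately on the halves shows that they agree on $\psi(y)$. Hence $\psi$ holds at the same cells in $G'$ and $H'$.

*Basic sentences are preserved.* For a true sentence, the cells of $Y$ have $\delta>4s$. Their $2s$-balls are unchanged, so they remain witnesses. For a false sentence, every cell that satisfies $\psi$ is within distance $2s$ of $Y$, and so has $\delta>2s$. The $2s$-balls of all these cells are unchanged, so the sentence remains false. ∎

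For views, we need a bound that is polynomial in the number of labels.

**Lemma 9.** For every $r\ge1$ there is a $c$ with the following property. If $G$ uses at most $\Lambda$ labels, then every $2r$-system of size $m$ has a subsystem of size at least $m/(c\Lambda^c)$ whose twists preserve the $r$-view of every location.

*Proof.* Let $F$ be the set of locations reachable along at most $r$ pointers from $S$ or from a named location. It is disjoint from all $B_i$, so no pointer from $F$ is redirected.

Let $D_i\subseteq B_i$ be the set of cells reachable from $K_i$ along at most $r$ pointers without entering $S$. It has bounded size. The *type* of $i$ is the isomorphism type of $D_i$ with the following data: its labels, the tuple $K_i$, the side of each cell, its internal pointers, and its pointers to each cell of $S$ and each unallocated location. There are at most $c\Lambda^c$ types. Keep the indices of the most frequent one.

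Terms that start at a variable stay in $F$ and keep their values. Suppose that $y$ is not a cell within distance $r$ of some $K_i$ in $G^\circ-S$. Then no term $y.w$ with $|w|\le r$ uses a cut pointer, and the view of $y$ is unchanged.

Otherwise, by symmetry, let $y\in B_i^{in}$, and put $j=\sigma(i)$. Let $\theta$ be the identity on $B_i^{in}\cup F$, and let it agree with the isomorphism $D_i\to D_j$ on $D_i\cap B_i^{out}$. It is injective and preserves labels and allocation. We claim that, for $|w|\le r$, it maps the value of $y.w$ in $G$ to its value in $G^\sigma$.

Until the path in $G$ reaches $S$ or an unallocated location, it stays in $B_i$. From then on it stays in $F$. It can enter $B_i^{out}$ only at a cell of $K_i$, so its cells in $B_i^{out}$ belong to $D_i$. The claim follows by induction on $|w|$, with four kinds of steps before $F$ is reached.

- A pointer from $B_i^{in}$ that is not in the cut is unchanged.
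- A cut pointer from $B_i^{in}$ to $K_i(t)$ now leads to $K_j(t)=\theta(K_i(t))$.
- A pointer from $v\in B_i^{out}$ to $v'$ that is not in the cut corresponds to an unchanged pointer from $\theta(v)$ to $\theta(v')$.
- A cut pointer from $v\in B_i^{out}$ to $K_i(t)$ corresponds to a pointer from $\theta(v)$ to $K_j(t)$, which now leads to $K_i(t)$.

So the two views of $y$ coincide. ∎

We can now prove the characterization.

**Theorem 1.** For a PCE predicate $P$, the following are equivalent.

(a) $P$ is locally definable.

(b) Some EMSO sentence defines $P$ among garbage-free states.

(c) $P$ entails an EMSO sentence whose garbage-free models have bounded tree width.

(d) $P$ is tight.

*Proof.* (a)⇒(b). Finitely many labels and ghost variables can be encoded by sets. The back pointer $b_j$ is encoded by the sets $\{u\mid u.f.b_j=u\}$, one for each selector $f$. A first-order formula says that these sets give each cell at most one value of $b_j$, and that all views are allowed.

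(b)⇒(c). The models of $P$ have tree width at most $(d+1)k$.

(c)⇒(d). Let $P$ entail $\exists\mathbf X.\varphi$, and suppose that $P$ is not tight. Take $\rho$ from Lemma 8 and then $r$ from Lemma 6. There are models of $P$ with arbitrarily many ends of $r$-gaps over a set of at most $2k$ cells. Label these models by witnesses for $\mathbf X$. Lemmas 6 and 8 give arbitrarily large systems all of whose twists satisfy $\varphi$. By Lemma 7, these twists include garbage-free states of arbitrarily large tree width.

(d)⇒(a). This follows from Lemmas 1 and 5. ∎

Condition (c) has an immediate consequence for entailment.

**Corollary 1.** If $P$ and $Q$ are PCE predicates, $P\models Q$, and $Q$ is locally definable, then $P$ is locally definable.

The *stretch* of a pointer between cells is the distance between its ends in the backbone. In the local states of [16], all stretches are at most one.

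**Corollary 2.** Let $P$ be a PCE predicate in whose models the unnamed cells have bounded in-degree. Then $P$ is locally definable iff there is an $r$ with the following property. In every model, with every backbone of width at most $k$, the pointers of stretch greater than $r$ have at most $r$ distinct targets.

*Proof.* Let $P$ be tight, and let $S$ be the set of named cells. For all but boundedly many $p$, every $x\notin S$ with $p\in I(x)$ is at bounded distance from $p$ in $G^\circ-S$. That graph has bounded degree, so $p$ lies in boundedly many interfaces. This bounds the stretch of the pointers to $p$.

Conversely, let $(x,p)$ be an $r$-gap over a set $S$ with $|S|\le 2k$, where $p$ is not one of the exceptional targets. The tree path from $x$ to $p$ has length at most $r$, so it meets $S$. Only boundedly many cells are within tree distance $r$ of $S$. Hence $P$ is tight. ∎

## 6 Decidability and Complexity

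As for entailment in [16], connectivity is needed for decidability.

**Theorem 2.** Local definability is undecidable for progressing and established predicates.

*Proof.* We adapt the encoding of grammars from [16]. Take a grammar in Greibach normal form for a language $L\subseteq\{0,1\}^+$. Translate each production $X\to aY_1\dots Y_m$ into
$$P_X(x,y)\Leftarrow\exists z_1\dots z_m\,.\;x\mapsto(z_1,\beta_a)*P_{Y_1}(z_1,z_2)*\dots*P_{Y_m}(z_m,y).$$
Here $\beta_0=\mathbf{nil}$ and $\beta_1=x$, and $z_1$ stands for $y$ when $m=0$. With $y=\mathbf{nil}$, the start predicate describes the lists that spell a word of $L$.

If this set is locally definable, then it is MSO-definable, so $L$ is regular. If $L$ is regular, then a right-linear grammar gives an equivalent PCE predicate, which is locally definable by Corollary 2. Regularity of context-free languages is undecidable [1]. ∎

**Theorem 3.** It is decidable whether a PCE predicate is locally definable, or equivalently EMSO-definable among garbage-free states. If it is, a finite local invariant defining it can be computed.

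*Proof.* Let $\Phi(N)$ be the following statement about a tiled tree $t$.

> If $t\in\mathcal T(P)$, then for every set $S$ of at most $2k$ cells there is a set $E$ with $|E|\le N$ such that, for all cells $x,p\notin S$ with $p\in I(x)\setminus E$, some set $A$ with $|A|\le N$ contains $x$ and $p$, avoids $S$, and is connected in $[t]^\circ$.

Interfaces, connectivity and the fixed bound $2k$ are MSO-definable. The two atoms that mention $N$ occur positively. By Lemma 2(i), $P$ is tight iff $\Phi(N)$ holds on all trees for some $N$. This is decidable by Fact 5.

For each fixed $N$, the statement is an ordinary MSO sentence. So in the positive case we can find a suitable $N$ by search and apply Lemma 5. ∎

The last result determines how much ghost information the remaining predicates need. It places no computability restriction on the set of views.

**Theorem 4.** Every PCE predicate is defined by a local invariant of cost $O(\log N)$. If the predicate is not locally definable, then every local invariant that defines it has cost $\Omega(\log N)$.

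*Proof. Upper bound.* We modify the invariant of Lemma 5. Number the cells in preorder. Each cell stores its number and the interval of numbers in its subtree, which starts at its own number. For its incoming port it stores numbers instead of terms. We add three requirements.

- The intervals of the children of $v$ are disjoint, lie in the interval of $v$, and exclude the number of $v$.
- Every cell $v\ne\alpha_1$ is a child of $v.b$ along a tree selector.
- Every unallocated location is named.

Numbers decrease along $b$. So all cells belong to the tree rooted at $\alpha_1$, and they have distinct numbers. We can therefore identify a cell by its number, and an unallocated location by the first variable that names it. Condition 4 is now checked on these identifiers.

The tree is well formed, so every class contains a $\mathit{self}$ or $\mathit{var}$ slot. Its identifier thus belongs to exactly one location, and Lemma 2(ii) applies. The labels have $O(\log N)$ bits.

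*Lower bound.* Let $J$ be an invariant of radius $r$ that defines a predicate $P$ that is not tight. Let $G^+$ be an $r$-annotation of a model $G$ with a backbone of width at most $k$. Back pointers add no edges to $G^\circ$. A back pointer that crosses $x$ starts in $I(x)$, so the backbone has width at most $(r+1)k$ in $G^+$. Every gap of $G$ is a gap of $G^+$.

We apply Section 5 to $G^+$, with $d+r$ selectors, $n+r$ variables and width $(r+1)k$. Let $r_1$ be the number given by Lemma 6 for $\rho=2r$.

First we find models with linearly many gaps. Consider the trees of $\mathcal T(P)$ marked with a set $S$ of at most $2k$ cells and a set $X$ of ends of $r_1$-gaps over $S$. They form a regular language in which $|X|$ is unbounded. If $|X|$ is large, some branch has two nodes with the same automaton state and different numbers of descendants in $X$. Repeating the context between these nodes gives, for every large $N$, a model with at most $N$ cells and $|X|=\Omega(N)$.

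Take a valid annotation $G^+$ of this model with at most $\Lambda$ labels. By Lemmas 6 and 9, it has a system of size $N^{\Omega(1)}/(c\Lambda^c)$ whose twists preserve all views.

Suppose that this size reaches the constant $m_0$ of Lemma 7 for $h=(d+1)k+2$. Let $H^+$ be the resulting twist, and let $H$ be $H^+$ without its ghost data. As $r\ge2$, the views show that each $b_j$ still is $\mathbf{nil}$ or reverses an original pointer. So $H^+$ is a valid annotation of $H$, and the two have the same graph. The backbone consists of original pointers, so $H$ is garbage-free. Hence $H\models P$. But $H$ has tree width at least $h-1>(d+1)k$, a contradiction.

Therefore $\Lambda\ge N^{\Omega(1)}$, and the cost is $\Omega(\log N)$. ∎

## 7 Examples

The table classifies some PCE predicates. The entries are derived by hand; we have not implemented the procedure.

| Structure | Ghost bits per cell |
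|---|---|
| 1. Doubly-linked lists, cyclic or not; trees with parent pointers | $O(1)$ |
| 2. Binary trees whose leaves point to the root | $O(1)$ |
| 3. Lists of the trees of row 2 | $\Theta(\log N)$ |
| 4. Trees with linked leaves | $\Theta(\log N)$ |
| 5. Two-level skip lists with unbounded skips | $\Theta(\log N)$ |
| 6. Lists of cyclic lists | $\Theta(\log N)$ |
| 7. Row 6, with each inner cell pointing to the head of its list | $O(1)$ |
| 8. Row 6, with each cell pointing to the root | $\Theta(\log N)$ |

Rows 1 and 2 follow from Corollary 2, and row 4 is Example 2. In row 3, take $x$ halfway down a large perfect inner tree, and let $p$ be the root of that tree. In rows 5 and 6, take $x$ in the middle of a long skip or cycle, and let $p$ be the target of the pointer that spans it. Row 8 has the gaps of row 6, over the set containing only the root. In row 7, every cell of $I(x)$ is equal or adjacent to $x$, so Lemma 5 applies.

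## 8 Conclusion

For PCE predicates over garbage-free heaps, one decidable condition separates the structures that have a finite local description from those that do not. Tight predicates are defined by finitely many views. For all other PCE predicates, finite ghost labels and arbitrary first-order conditions cannot even bound the tree width, and local invariants need labels as long as addresses, up to a constant factor.

We have not determined the complexity of deciding tightness. We also leave open whether the characterization extends to MSO-definable classes of bounded tree width that have no backbones of bounded width.
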